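# Complexity of Approximation of Smooth Functions in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider functions on $[0,1]^N$ of Hölder smoothness $s>1$, with derivatives measured with respect to the maximum norm. We approximate them in $L_p$, $1\le p<\infty$, by randomized algorithms which use $n$ point values. No dependence on few variables is assumed. We show that for every $N$ and every $n\ge\log^2(2N)$ the minimal error is of order
$$n^{-s/N}\min\{N,\log 2n\}^{-(s+1)/2},$$
with constants depending only on $s$ and $p$. The upper estimate uses non-adaptive points and the lower estimate holds for adaptive ones. In particular $\exp(C\epsilon^{-2/(s+1)})\log 2N$ random points give error $\epsilon$ in every dimension, and the exponent $2/(s+1)$ cannot be improved. We count only point values, not arithmetic operations.

## 1 Introduction

A function of smoothness $s$ on $[0,1]^N$ can be recovered from $n$ point values, or described by $n$ bits, with an error of order $n^{-s/N}$. For fixed $N$ this order is optimal (see [11, 14]). For large $N$ the estimate says nothing until $n$ exceeds $2^N$.

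A common remedy is to postulate that the function is close to a function of a few unknown variables. This model was studied by DeVore, Petrova and Wojtaszczyk [4]. Wojtaszczyk [17] showed that for functions of $\ell$ variables $C(\ell)(L+1)^\ell\ln N$ non-adaptive points give a uniform error of order $L^{-s}$. He asked for lower estimates, for the true cost of finding the variables, and whether adaptivity saves points.

In the uniform norm the postulate is a real restriction. In $L_p$ with $p<\infty$ it follows from smoothness. Austin [1], building on Friedgut's theorem [6], proved that a function which is 1-Lipschitz for the maximum norm is within $\epsilon$ of a function of $\ell(\epsilon)$ variables. So in $L_p$ the same questions can be asked about a whole smoothness class. This is the problem we study.

Write $s=m+\theta$ with an integer $m\ge1$ and $0<\theta\le1$. For a $k$-linear form $T$ on $\mathbb R^N$ put
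$$\|T\|=\sup\{|T(\xi_1,\dots,\xi_k)| : \xi_1,\dots,\xi_k\in[-1,1]^N\}.$$
For $f\in C^m([0,1]^N)$ let $\|f\|_{(s)}$ be the least number $M$ such that for all $x,y$
$$\|D^kf(x)\|\le M\quad(0\le k\le m),\qquad \|D^mf(x)-D^mf(y)\|\le M|x-y|_\infty^\theta .$$
Our class is $F_N^s=\{f:\|f\|_{(s)}\le1\}$. The normalization matters: for $k=1$ it means $\sum_j|\partial_jf(x)|\le1$.

Let $e_n$ be the infimum of $\sup_{f\in F_N^s}\mathbb E\|f-\hat f\|_p$ over all measurable randomized algorithms which compute $\hat f$ from $n$ values of $f$, possibly chosen adaptively. Theorems 4.3 and 5.4 give the following table for all $s>1$ and $1\le p<\infty$, with constants independent of $n$ and $N$.

| Number of points | Order of $e_n$, adaptive or non-adaptive |
|---|---|
| $\log^2(2N)\le n\le 2^N$ | $(\log 2n)^{-(s+1)/2}$ |
| $n\ge 2^N$ | $N^{-(s+1)/2}\,n^{-s/N}$ |

We also estimate the metric entropy $H(\epsilon)$ of $F_N^s$ in $L_p$. For small $\epsilon$ and $N\ge\epsilon^{-2/(s+1)}$ we obtain (Corollary 5.5)
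$$\log H(\epsilon)\asymp \epsilon^{-2/(s+1)}+\log\log N .$$

Thus in high dimensions each derivative after the first adds only one half to the exponent. The number $(s+1)/2$ is familiar from the Bohnenblust–Hille inequality [2] and from the random polynomials which show its sharpness [9].

Let us compare this with earlier work. Austin's proof gives $\ell(\epsilon)\le\exp(C\epsilon^{-2}\log(2/\epsilon))$, and a grid in that many variables has doubly exponential size. Two-sided estimates uniform in the dimension are known for Sobolev Hilbert spaces and linear information [12]. For bounded polynomials of fixed degree on the discrete cube, Eskenazis and Ivanisvili [5] showed that logarithmically many samples suffice. We know of no earlier estimate of the correct order for $F_N^s$.

The upper estimate rests on a count of functions on the discrete cube with total influence $K$. For Boolean functions at fixed accuracy, Kelman, Kindler, Lifshitz, Minzer and Safra [10] proved that the spectrum is concentrated on $2^{O(K\log K)}$ characters. We need a count with exponent $O(K)$, which we prove without Fourier concentration. Like [10] we split the variables at random. We also use random product grids, which appear in a learning algorithm of Gheorghiu [8] as well.

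For the lower estimate we use a Gaussian field. Its derivatives have the right size at typical points but not everywhere. We remove the exceptional places by smooth cutoffs on many scales, following the sparsity argument of Gács [7].

Section 2 contains the counting result. In Section 3 we show that a smooth function of small norm has few large partial derivatives. The upper estimate is proved in Section 4 and the lower estimate in Section 5. Section 6 lists what remains open.

### 1.1 Notation

We write $\log$ for the logarithm to base 2, $[R]=\{1,\dots,R\}$, and $\#\Gamma$ for the cardinality of $\Gamma$. Norms of vectors are denoted by $|\cdot|_r$, and $x|B$ is the restriction of $x$ to the coordinates in $B$. All cubes carry the uniform probability measure $\mu$, and $\|\cdot\|_p$ refers to it. The operator $E_J$ averages over the variables outside $J$.

$H(\epsilon)$ is the logarithm of the least cardinality of an $\epsilon$-net of $F_N^s$ in $L_p$ contained in $F_N^s$. The letters $C,c$ denote positive constants which depend at most on $s$, $p$ and an exponent $q$ introduced below.

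## 2 Combinatorial background

All random objects in this section take finitely many values. Let $g$ be a random function on a finite probability space $X$. For an integer $\sigma\ge0$ put
$$\delta(g,\sigma)=\min\{\mathbb E\operatorname{dist}(g,\mathcal C)^2 : \mathcal C\subset L_2(X),\ \log\#\mathcal C\le2^\sigma\}.$$
This is the error of the best description of $g$ by $2^\sigma$ bits. It is non-increasing in $\sigma$ and at most $\mathbb E\|g\|_2^2$. It also satisfies
$$|\delta(g,\sigma)^{1/2}-\delta(g',\sigma)^{1/2}|\le(\mathbb E\|g-g'\|_2^2)^{1/2}.\tag{2.1}$$

Our first lemma says that $\sum_\sigma\delta(g,\sigma)$ is nearly subadditive on product spaces. It will be iterated, so it is essential that no constant multiplies the right-hand side.

**Lemma 2.1.** *Let $f$ be a random function on a product $Y\times Z$ with $|f|\le1$. Put*
$$\delta_1(\sigma)=\mathbb E_z\,\delta(f(\cdot,z),\sigma),\qquad\delta_2(\sigma)=\mathbb E_y\,\delta(f(y,\cdot),\sigma).$$
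*Let $a\ge1$ and $P\ge2a$ be integers and let $0<\eta\le1$. There is a positive integer $\gamma=\gamma(P,\eta)\le C\log(P/\eta)$ such that*
$$\sum_{S=2a}^P\delta(f,S+\gamma)\le\sum_{\sigma=a}^P\big(\delta_1(\sigma)+\delta_2(\sigma)\big)+\eta .$$

*Proof.* Let $\Omega$ be the underlying probability space. Norms and scalar products are those of $L_2(\Omega\times Y\times Z)$.

Choose $\phi_\sigma$ with $\|f-\phi_\sigma\|^2=\delta_1(\sigma)$ and $\phi_\sigma(\omega,\cdot,z)\in\mathcal C_{\sigma,z}$, where $\log\#\mathcal C_{\sigma,z}\le2^\sigma$. In the same way choose $\psi_\tau$ with $\|f-\psi_\tau\|^2=\delta_2(\tau)$ and $\psi_\tau(\omega,y,\cdot)\in\mathcal D_{\tau,y}$. By truncation all members of these sets may be taken bounded by 1. Let $R=\lceil10(P+1)^2/\eta\rceil$.

We construct successively coarser partitions $\mathcal G_{P+1},\mathcal G_P,\dots,\mathcal G_{2a}$ of $\Omega$, starting with the partition into points. Write $\mathbb E_S$ for the conditional expectation given $\mathcal G_S$, and $\Delta_S=\mathbb E_{S+1}-\mathbb E_S$. We require that for $S\le P$
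$$\log\#\mathcal G_S\le2^{S+\gamma},\qquad\sum_{\sigma=a}^{S-a}\langle\Delta_S\phi_\sigma,\Delta_S\psi_{S-\sigma}\rangle\le\frac{5(P+1)}R.\tag{2.2}$$

Suppose that $\mathcal G_{S+1}$ is fixed. For each $a\le\sigma\le S-a$ draw independently a sample $Y_\sigma$ of $R^22^\sigma$ points of $Y$ and a sample $Z_\sigma$ of $R^22^{S-\sigma}$ points of $Z$. Let $\mathcal G_S$ be generated by the values of $\lfloor R\,\mathbb E_{S+1}\phi_\sigma\rfloor$ on $Y_\sigma\times Z_\sigma$, for all these $\sigma$. The first part of (2.2) holds once $2^\gamma\ge(P+1)R^4\log(2R+1)$.

For the second part fix $\sigma$ and put $\phi=\mathbb E_{S+1}\phi_\sigma$, $\psi=\mathbb E_{S+1}\psi_{S-\sigma}$. The sections of $\phi$ and $\psi$ lie in the convex hulls of $\mathcal C_{\sigma,z}$ and $\mathcal D_{S-\sigma,y}$ respectively. Given the samples, draw $\omega\in\Omega$, and then draw $\omega'$ from the cell of $\mathcal G_S$ containing $\omega$. Each of $\omega,\omega'$ separately is independent of the samples. Consider the averages of $\phi(\omega',y,z)\psi(\omega,y,z)$ over
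$$Y\times Z,\qquad Y_\sigma\times Z,\qquad Y_\sigma\times Z_\sigma .$$

The first has the same expectation as $\langle\mathbb E_S\phi,\psi\rangle$. To compare it with the second, bound the sampling error at each $z$ by its maximum when $\phi(\omega',\cdot,z)$ is replaced by a member of $\mathcal C_{\sigma,z}$. This maximum does not involve $\omega'$. By Hoeffding's maximal inequality its expectation is at most
$$\big(2\ln(2\#\mathcal C_{\sigma,z})/\#Y_\sigma\big)^{1/2}\le2/R .$$
In the same way the second and third averages differ by at most $2/R$ in expectation. This time we maximize over $\mathcal D_{S-\sigma,y}$, which removes $\omega$.

Finally, replacing $\omega'$ by $\omega$ changes the third average by at most $1/R$, and the result has expectation $\langle\phi,\psi\rangle$. Hence
$$\langle\Delta_S\phi_\sigma,\Delta_S\psi_{S-\sigma}\rangle=\langle\phi-\mathbb E_S\phi,\psi\rangle$$
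has expectation at most $5/R$. Summing over $\sigma$ we see that some choice of the samples gives (2.2).

In a Hilbert space $\|u-v-w\|^2\ge0$ is equivalent to $\|u\|^2\le\|u-v\|^2+\|u-w\|^2+2\langle v,w\rangle$. So
$$\|\Delta_Sf\|^2\le\|\Delta_S(f-\phi_\sigma)\|^2+\|\Delta_S(f-\psi_{S-\sigma})\|^2+2\langle\Delta_S\phi_\sigma,\Delta_S\psi_{S-\sigma}\rangle .$$
We sum over $\sigma$ and $S$. The $\Delta_S$ are mutually orthogonal projections, so by (2.2)
$$\sum_{S=2a}^P(S-2a+1)\|\Delta_Sf\|^2\le\sum_{\sigma=a}^P\big(\delta_1(\sigma)+\delta_2(\sigma)\big)+\eta .$$
The left side equals $\sum_{S=2a}^P\|f-\mathbb E_Sf\|^2$, and $\|f-\mathbb E_Sf\|^2\ge\delta(f,S+\gamma)$. ∎

We turn to the discrete cube $\{-1,1\}^\nu$; see [15] for the standard facts. Fix $1<q<2$. Let $x^j$ be $x$ with the $j$-th sign changed, and put
$$D_jV(x)=\tfrac12\big(V(x)-V(x^j)\big),\qquad I_q(V)=\sum_j\|D_jV\|_q^q .$$
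We write $V^{\le t}$ for the part of the Walsh expansion of degree at most $t$. Bonami's inequality gives
$$\|V^{\le t}\|_2\le(q-1)^{-t/2}\|V\|_q.\tag{2.3}$$

Let $K\ge1$ and let $V$ be a random function which always satisfies $|V|\le1$ and $I_q(V)\le K$. Let $d=2^r\ge K$. Let $T$ be the noise operator, which multiplies a character of degree $t$ by $e^{-t/d}$.

Fix a smooth function $\varphi:[-1,1]\to[0,1]$ which equals 0 on $[-1,e^{-2}]$ and 1 on $[e^{-1},1]$, and put $g=\varphi(T)V$. Then $g$ has degree at most $2d$ and $\|g\|_2\le1$. Since $I_2(V)\le K$, we have
$$\|V-g\|_2^2\le K/d.\tag{2.4}$$

By Jackson's theorem, for $k\ge1$ there is a polynomial of degree at most $\sqrt k$ within $Ck^{-2}$ of $\varphi$ on $[-1,1]$. Its Chebyshev expansion shows that the absolute values of its coefficients sum to at most $M_k=2^{C\sqrt k}$. The operator $T$ is a contraction on $L_q$ and $L_\infty$ and commutes with $D_j$. So, substituting $T$ in this polynomial and applying the result to $V$, we get a function $w=w^{(k)}$ with
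$$\|g-w\|_2\le Ck^{-2},\qquad\|w\|_\infty\le M_k,\qquad I_q(w)\le M_k^2K.\tag{2.5}$$

Independently of $V$ and of each other, choose a uniform point $x$ of the cube and a random chain $[\nu]=B_r\supset\dots\supset B_0$. Each element of $B_i$ is kept in $B_{i-1}$ independently with probability $1/2$. For a function $u$ on the cube, let $u_i$ be the function on $\{-1,1\}^{B_i}$ obtained by fixing the other coordinates as in $x$.

**Lemma 2.2.** *There are an integer $A=A(q)\ge1$ and random sets $J_0\subset\dots\subset J_r$ such that for every $i$, with $k=2^i$:*

*(i) $J_i\subset B_i$ and $\#J_i\le2^{Ak}$;*

*(ii) $J_i$ is determined by $V$, by $B_i,\dots,B_r$ and by $x|B_i^c$;*

*(iii) $\mathbb E\|g_i-E_{J_i}(g_i)^{\le12k}\|_2^2\le Ck^{-4}$.*

*Proof.* Each coordinate belongs to $B_i$ with probability $k/d$, and $g$ has degree at most $2d$. So
$$\mathbb E\|g_i-(g_i)^{\le12k}\|_2^2\le\binom{2d}{12k}(k/d)^{12k}\le2^{-12k}.\tag{2.6}$$

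For $w=w^{(k)}$ we have $\mathbb EI_q(w_i)\le M_k^2k$. Let $J_i'$ be the set of $j\in B_i$ with $\|D_jw_i\|_q>2^{-Ak/4}$. If it has more than $2^{Ak}$ elements, replace it by the empty set. By Markov's inequality this happens with probability at most $2^{-Ak/2}M_k^2k$.

We use (2.3) and the inequality $\|u-E_Ju\|_2^2\le\sum_{j\notin J}\|D_ju\|_2^2$ to get
$$\mathbb E\|(I-E_{J_i'})(w_i)^{\le12k}\|_2^2\le(q-1)^{-12k}2^{-(2-q)Ak/4}M_k^2k+2^{-Ak/2}M_k^4k .$$
For $A$ large this is at most $2^{-k}$ for all $k$. With (2.5) and (2.6) it gives $\mathbb E\|g_i-E_{J_i'}g_i\|_2^2\le Ck^{-4}$.

Put $J_i=\bigcap_{t\ge i}J_t'$. Then (i) and (ii) hold. For $t\ge i$ the restriction of $E_{J_t'}g_t$ to $B_i$ depends only on the variables in $J_t'\cap B_i$. Therefore
$$\mathbb E\|g_i-E_{J_i}g_i\|_2^2\le\sum_{t\ge i}\mathbb E\|g_i-E_{J_t'\cap B_i}g_i\|_2^2\le\sum_{t\ge i}\mathbb E\|g_t-E_{J_t'}g_t\|_2^2\le Ck^{-4}.$$
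Together with (2.6) this proves (iii). ∎

**Proposition 2.3.** *Let $1<q<2$ and $K\ge1$. Let $\mathcal V$ be a family of functions $V:\{-1,1\}^\nu\to[-1,1]$ with $I_q(V)\le K$, whose mutual distances in $L_2$ are at least $1/2$. Then $\log\#\mathcal V\le2^{CK}\log2\nu$.*

*Proof.* The family is finite by compactness. Let $V$ be uniformly distributed on it. Let $\mathcal H_i$ denote the data $(B_t,\,x|B_t^c,\,J_t)_{t\ge i}$. Let $\rho_i(\sigma)$ be the average over $\mathcal H_i$ of $\delta(g_i,\sigma)$, computed for the conditional law given $\mathcal H_i$. Note that $\rho_i\le1$. We keep the notation $k=2^i$, $w=w^{(k)}$.

Given $\mathcal H_i$, the function $E_{J_i}(w_i)^{\le12k}$ lies in the ball of radius $M_k$ of a fixed space of dimension at most $2^{24Ak^2}$. Take a $k^{-2}$-net of this ball. By (2.5) and Lemma 2.2(iii),
$$\rho_i(P_i)\le Ck^{-4},\qquad\text{where } P_i=A'k^2,\tag{2.7}$$
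for a suitable integer $A'=A'(q)\ge24A$. Put
$$a_i=2Ak,\qquad\Psi_i=\sum_{\sigma=a_i}^{P_i}\rho_i(\sigma).$$
We claim that for $i\ge1$
$$\Psi_i\le2\Psi_{i-1}+C2^{i/2}.\tag{2.8}$$

Define $\rho'$ like $\rho_{i-1}$, but without conditioning on $J_{i-1}$. For $\sigma\ge a_{i-1}=Ak$ the set $J_i$ has at most $2^{2^\sigma}$ subsets. Taking the union of the optimal sets $\mathcal C$ over the possible values of $J_{i-1}$, we get $\rho'(\sigma+1)\le\rho_{i-1}(\sigma)$. By (2.7),
$$\sum_{\sigma=a_{i-1}}^{P_i}\rho'(\sigma)\le1+\Psi_{i-1}+P_i\,\rho_{i-1}(P_{i-1})\le\Psi_{i-1}+C.\tag{2.9}$$

Now condition on $\mathcal H_i$ and $B_{i-1}$. Apply Lemma 2.1 to $w_i/M_k$ with
$$Y=\{-1,1\}^{B_{i-1}},\quad Z=\{-1,1\}^{B_i\setminus B_{i-1}},\quad a=a_{i-1},\quad P=P_i,\quad\eta=M_k^{-2}.$$
Then $\gamma\le C\sqrt k$. Multiply the resulting inequality by $M_k^2$, average, and replace $w$ by $g$. By (2.1) and (2.5) the replacement changes each of the $O(k^2)$ terms by $O(k^{-2})$.

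By Lemma 2.2(ii), given $\mathcal H_i$ the objects $V$, $B_{i-1}$ and $x|B_i$ are independent, and $x|B_i$ is uniform. So the average of $\delta_1$ is $\rho'$. The sets $B_{i-1}$ and $B_i\setminus B_{i-1}$ have the same conditional law, so the average of $\delta_2$ is also $\rho'$. We obtain
$$\Psi_i\le\gamma+\sum_{S=a_i}^{P_i}\rho_i(S+\gamma)\le C\sqrt k+2\sum_{\sigma=a_{i-1}}^{P_i}\rho'(\sigma).$$
With (2.9) this proves (2.8).

Since $\Psi_0\le C$, it follows that $\Psi_r\le Cd$. By monotonicity and (2.7),
$$\rho_r(a_r+\sigma)\le Cd/\sigma+Cd^{-4}\qquad(\sigma\ge1).$$
Take $d$ of order $K$ and $\sigma$ of order $d$, with sufficiently large constants. The data $\mathcal H_r$ reduce to $J_r$, which takes at most $(\nu+1)^{2^{Ad}}$ values. Using (2.4) we get a set $\mathcal C$ with
$$\log\#\mathcal C\le2^{CK}\log2\nu,\qquad\mathbb E\operatorname{dist}(V,\mathcal C)^2\le1/32 .$$
At least half of the members of $\mathcal V$ are at distance less than $1/4$ from $\mathcal C$. No two of them are that close to the same element. So $\#\mathcal V\le2\#\mathcal C$. ∎

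## 3 Approximation background

Let $\mathcal P$ be the space of polynomials in $N$ variables of total degree at most $m$. For $P\in\mathcal P$, restriction to lines through the centre of the cube and polarization bound all derivatives at the centre by $C\|P\|_\infty$. Hence $\|P\|_{(s)}\le C\|P\|_\infty$. In particular $P$ is Lipschitz for the maximum norm with this constant. So for some integer $L_0=L_0(s)$ and $\mathcal L=\{0,1/L_0,\dots,1\}$ we have
$$\|P\|_{(s)}\le C\max_{\mathcal L^N}|P|.\tag{3.1}$$

For a subcube $Q=a+[0,h]^N$ put $f_Q(y)=f(a+hy)$, $y\in[0,1]^N$. Let $P_Q\in\mathcal P$ be the Taylor polynomial of $f_Q$ at 0. Integrating the Hölder condition we get
$$\|f_Q-P_Q\|_{(s)}\le h^s\|f\|_{(s)}.\tag{3.2}$$

By an *averaging operator* we mean a positive linear operator which preserves constants and integrals.

**Lemma 3.1.** *Let $\|u\|_{(s)}\le2$ and $h>0$. There are an averaging operator $M$ and a decomposition $\nabla u=\alpha+\beta$ such that almost everywhere*
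$$|\alpha|_1\le Ch^{s-1},\qquad|\beta|_2^2\le Ch^{-2}M(u^2).$$

*Proof.* For $h\ge1$ take $\beta=0$. For $h<1$ we may assume, changing $C$, that $1/h$ is an integer.

Let $p_i$ be the orthonormal Legendre polynomials on $[0,1]$ and put
$$\kappa(x,y)=1+\sum_{i=1}^m\varrho^ip_i(x)p_i(y).$$
We fix $\varrho>0$ so small that $\kappa\ge1/2$ and $|\partial_x\kappa|\le1/2$. The kernel $\prod_j\kappa(x_j,y_j)$ defines an averaging operator $U$ on $[0,1]^N$. For $w\in C^1$ it satisfies
$$|\partial_jUw|\le U|\partial_jw|,\qquad|\nabla Uw|_2^2\le U(w^2).\tag{3.3}$$

To see the first inequality, note that $\partial_x\kappa(x,\cdot)$ has integral zero. So
$$\Big|\int_0^1w\,\partial_x\kappa(x_j,y_j)\,dy_j\Big|\le\frac12\int_0^1|\partial_jw|\,dy_j\le\int_0^1|\partial_jw|\,\kappa(x_j,y_j)\,dy_j .$$
The second is Bessel's inequality for the measure $\prod_j\kappa(x_j,y_j)\,dy$. For this measure the functions $(\partial_x\kappa/\kappa)(x_j,y_j)$ are independent, centred and bounded by 1.

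The operator $U$ multiplies a product of Legendre polynomials of total degree $i\le m$ by $\varrho^i$. Hence $W=\prod_{i=0}^m(I-\varrho^{-i}U)$ vanishes on $\mathcal P$, while $I-W$ is a fixed linear combination of $U,\dots,U^{m+1}$.

On each cube $Q$ of the grid with spacing $h$, let $P_Q$ be the Taylor polynomial of $u_Q$ and write
$$u_Q=W(u_Q-P_Q)+(I-W)u_Q .$$
By (3.2) and (3.3) the gradient of the first term has $\ell_1$ norm at most $Ch^s$. By (3.3) and Jensen's inequality the gradient of the second has squared $\ell_2$ norm at most $C\sum_{i=1}^{m+1}U^i(u_Q^2)$. Scaling back gives the lemma, with $M$ acting on each $Q$ as the mean of $U,\dots,U^{m+1}$. ∎

Optimizing over $h$ we obtain an inequality of Gagliardo–Nirenberg type with no dependence on $N$. From now on we fix $q$ with $\frac{2s}{s+1}<q<2$ and put $\Phi(t)=\min\{t,t^q\}$.

**Lemma 3.2.** *Let $p>2$ and $\lambda,\eta>0$. Suppose that $\|u\|_{(s)}\le2$ and*
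$$\mu(|u|>t\lambda)\le(2/t)^p\eta\qquad\text{for all }t>0.\tag{3.4}$$
*Then*
$$\int_{\{|u|>\lambda/4\}}\sum_j\Phi(|\partial_ju|/\lambda)\,d\mu\le C\eta\,\lambda^{-2/(s+1)}.$$

*Proof.* Let $O=\{|u|>\lambda/4\}$, so that $\mu(O)\le8^p\eta$. Since $p>2$, every averaging operator $M$ satisfies
$$\int_OM(u^2)\le\lambda^2\mu(O)+\int(u^2-\lambda^2)_+\le C\lambda^2\eta .$$
If $|\alpha_j+\beta_j|>t\lambda$, then $|\alpha_j+\beta_j|\le2|\alpha_j|+4\beta_j^2/(t\lambda)$. So Lemma 3.1 with $h=(\lambda/t)^{1/(s+1)}$ gives
$$\int_O\ \sum_{j:\,|\partial_ju|>t\lambda}\frac{|\partial_ju|}\lambda\le C\eta\Big(\frac{h^{s-1}}\lambda+\frac1{th^2}\Big)=2C\eta\,\lambda^{-2/(s+1)}\,t^{-(s-1)/(s+1)}.$$
We multiply by $(q-1)t^{q-2}$ and integrate over $0<t<1$. On the left we get the integral in the statement. On the right the integral converges because $q>2s/(s+1)$. ∎

## 4 Upper estimate

We begin with the entropy.

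**Theorem 4.1.** *Let $s>1$ and $1\le p<\infty$. For all $N$ and $0<\epsilon\le1$,*
$$H(\epsilon)\le2^{C\epsilon^{-2/(s+1)}}\log2N .$$

*Proof.* Put $[u]=\sup_{\lambda>0}\lambda\,\mu(|u|>\lambda)^{1/p}$. Up to a constant this dominates every $L_{p_0}$ norm with $p_0<p$. So it is enough, for every $p>2$, to split $F_N^s$ into few parts in which $[f-f']\le\epsilon$. Write $K=\epsilon^{-2/(s+1)}$.

**Claim.** If $\mathcal F\subset F_N^s$ and $[f-f']\le2\epsilon$ throughout $\mathcal F$, then $\mathcal F$ splits into parts in which $[f-f']\le\epsilon$. The logarithm of the number of parts is at most $2^{CK}\log2N$.

The theorem follows by applying the Claim for $\epsilon=1,\frac12,\frac14,\dots$ and adding the bounds.

*Reduction to one level.* Fix $f_0\in\mathcal F$ and consider the functions $u=f-f_0$, $f\in\mathcal F$. Let $\lambda$ be one of the numbers $\epsilon,2\epsilon,4\epsilon,\dots$ not exceeding 2, and put $\eta=(\epsilon/\lambda)^p$. Every $u$ satisfies the assumptions of Lemma 3.2.

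It suffices to find, for each $\lambda$, a partition of the stated size in whose parts
$$\mu(|u-u'|>\lambda)\le2^{-p}\eta.\tag{4.1}$$
Indeed, there are $O(\log(2/\epsilon))$ levels, and in the common refinement $[u-u']\le\epsilon$.

Put
$$\psi(t)=\tfrac1{16}\operatorname{sign}(t)\min\{(|t|-\tfrac14)_+,8\},\qquad v=\psi(u/\lambda).$$
If $|u|,|u'|\le8\lambda$ and $|u-u'|>\lambda$ at some point, then $|v-v'|>1/32$ there. By (3.4),
$$\mu(|u-u'|>\lambda)\le2\cdot4^{-p}\eta+2^{10}\|v-v'\|_2^2 .$$
So (4.1) holds if $\|v-v'\|_2^2\le2^{-p-11}\eta$. It remains to bound the size of a family of functions $v$ with mutual $L_2$ distances at least $c\sqrt\eta$. By (3.4) and Lemma 3.2,
$$|v|\le\tfrac12,\qquad\|v\|_q^q\le C\eta,\qquad\sum_j\int\Phi(|\partial_jv|)\le CK\eta.\tag{4.2}$$

*Passage to the discrete cube.* As in [3] we regard the binary digits of the $x_j$ as independent signs. Changing the $k$-th digit of $x_j$ moves $x_j$ within a dyadic interval $I$ of length $2^{1-k}$. Splitting $|\partial_jv|$ into its parts above and below 1, we see that the corresponding difference satisfies
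$$|D_{j,k}v|^q\le\min\Big\{1,\int_I|\partial_jv|\,dx_j\Big\}^q\le2\int_I\Phi(|\partial_jv|)\,dx_j .$$
Integrating and summing we get $\sum_{j,k}\|D_{j,k}v\|_q^q\le CK\eta$.

Now average $v$ over all digits after the first $b$ of each coordinate. This does not increase $\|v\|_\infty$, $\|v\|_q$ or $\|D_{j,k}v\|_q$. Since $v$ is $(2/\lambda)$-Lipschitz for the maximum norm, some $b\le C\log(2/\epsilon)$ preserves the mutual distances up to a factor 2. We keep the letter $v$ for the resulting function on $\{-1,1\}^{Nb}$.

*Amplification.* Let $R=\lceil C_1/\eta\rceil$. For $y^1,\dots,y^R\in\{-1,1\}^{Nb}$ and signs $\zeta_0,\dots,\zeta_R$ put
$$V=\cos\Big(\frac\pi4\zeta_0+\sum_{i=1}^R\zeta_iv(y^i)\Big).$$
Then $I_q(V)\le1+R(\|v\|_q^q+I_q(v))\le CK$. Averaging first over the signs, we find that
$$\|V-V'\|_2^2=1-\Big(\int\cos(v-v')\Big)^R\ge1-\big(1-\tfrac13\|v-v'\|_2^2\big)^R\ge\tfrac14$$
if $C_1$ is large. The number $\nu$ of variables satisfies $\log2\nu\le C\log(2/\epsilon)\log2N$. Proposition 2.3 now gives the Claim. ∎

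The theorem implies that in $L_p$ every smooth function is close to a function of few variables, as postulated in [4, 17] for the uniform norm.

**Corollary 4.2.** *Let $s>1$, $1\le p<\infty$ and $0<\epsilon\le1$. For every $f\in F_N^s$ there is $J\subset[N]$ with $\#J\le2^{C\epsilon^{-2/(s+1)}}$ and $\|f-E_Jf\|_p\le2\epsilon$.*

*Proof.* Let $\ell$ be the least integer such that $H(\epsilon)\le\ell\log2N$ in every dimension $N$. For $\iota\in[R]^N$ the function $f_\iota=f(x_{1,\iota_1},\dots,x_{N,\iota_N})$ belongs to $F^s_{NR}$. Some ball of radius $\epsilon$ contains $f_\iota$ for at least $R^N(2NR)^{-\ell}$ sequences $\iota$.

At most $2^NR^{N-\ell-1}$ sequences agree with a given one in more than $\ell$ places. So for large $R$ there are $\iota,\iota'$ with $\|f_\iota-f_{\iota'}\|_p\le2\epsilon$ which agree exactly on a set $J$ with $\#J\le\ell$. It remains to average over the variables not used by $\iota$. ∎

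We can now prove the main result of this section.

**Theorem 4.3.** *Let $s>1$ and $1\le p<\infty$. For all $n,N\ge1$ there is a randomized algorithm which uses at most $n$ points, chosen non-adaptively, such that for every $f\in F_N^s$*
$$\big(\mathbb E\|f-\hat f\|_p^p\big)^{1/p}\le Cn^{-s/N}\min\Big\{N,\ \log\Big(2+\frac n{\log2N}\Big)\Big\}^{-(s+1)/2}.$$

*Proof.* Put $\Lambda=\log(2+n/\log2N)$. We first show that $n$ independent uniform points give
$$\mathbb E\|f-\hat f\|_p^p\le C\Lambda^{-p(s+1)/2}.\tag{4.3}$$
For bounded $\Lambda$ take $\hat f=0$. Otherwise Theorem 4.1 provides $\epsilon\le C\Lambda^{-(s+1)/2}$ with $H(\epsilon)+1\le2^{\Lambda/2}\log2N$. Let $\hat f$ be the element $g$ of a smallest $\epsilon$-net which minimizes the mean of $|f-g|^p$ over the sample. Hoeffding's maximal inequality gives
$$\mathbb E\|f-\hat f\|_p^p\le\epsilon^p+C\sqrt{(H(\epsilon)+1)/n}\le\epsilon^p+C2^{-\Lambda/4}.$$
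This proves (4.3), and also the theorem for $n\le(L_0+5)^N$.

For larger $n$ put $L=\lfloor n^{1/N}/(L_0+5)\rfloor$ and split $[0,1]^N$ into $L^N$ cubes $Q$ of side $h=1/L$. We evaluate each $f_Q$ on $\mathcal L^N$ and at $4^N$ random points. This takes at most $n$ values.

Let $\tilde P_Q\in\mathcal P$ be a best uniform approximation to $f_Q$ on $\mathcal L^N$. By (3.2) it differs from $P_Q$ by at most $2h^s$ on $\mathcal L^N$. So (3.1) and (3.2) give $\|f_Q-\tilde P_Q\|_{(s)}\le Ch^s$. By (4.3) the random points recover $f_Q-\tilde P_Q$ with error at most $Ch^sN^{-(s+1)/2}$. Averaging the $p$-th powers over $Q$ completes the proof. ∎

## 5 Lower estimate

We construct a random member of $F_N^s$ which depends on $\ell\le N$ variables. Let $L\ge6$ be real and let $X=[0,L]^\ell$. In this section $|\cdot|$ is the Euclidean norm.

We use Dudley's entropy bound and Gaussian concentration (see [13]). The latter says that a function of independent standard normal variables with Lipschitz constant $\sigma$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma^2)}$. It applies in particular to a finite supremum of centred Gaussian variables with variances at most $\sigma^2$, whatever the size of the index set.

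For independent standard normal $\gamma_\alpha$ let
$$G(z)=e^{-z\cdot z/2}\sum_\alpha\gamma_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad z\in\mathbb C^\ell,\quad z\cdot w=\sum_jz_jw_j .$$
This is the Bargmann–Fock field. It is entire and real on $\mathbb R^\ell$, and
$$\mathbb E\,G(z)G(w)=e^{-(z-w)\cdot(z-w)/2}.$$
So its law is invariant under real translations. For $z\in\mathbb R^\ell$ put
$$b(z)=\sup\{|G(z+w)| : w\in\mathbb C^\ell,\ |w|\le2\}.$$

We have $\mathbb E|G(w)|^2=e^{2|\operatorname{Im}w|^2}$. By Cauchy's estimate $\mathbb E|G(w)-G(w')|^2\le C|w-w'|^2$ for $|w|,|w'|\le2$, and Dudley's bound gives
$$\mathbb E\,b(z)\le C\sqrt\ell.\tag{5.1}$$
The covariance formula also gives, for real $z,z'$ and $|w|,|w'|\le2$,
$$\big|\mathbb E\,G(z+w)\overline{G(z'+w')}\big|\le Ce^{-|z-z'|}.\tag{5.2}$$

Let $\Gamma$ be a maximal 1-separated subset of $X$. A ball of radius $R\ge1$ contains at most $(3R)^\ell$ points of $\Gamma$. Put $R_i=25^i$. For a constant $A$ define
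$$Z_0=\{z\in\Gamma : b(z)>A\sqrt\ell\},$$
$$Z_{i+1}=\{z\in Z_i : R_i<|z-z'|\le6R_i\text{ for some }z'\in Z_i\}.$$
These sets decrease, and they are empty for large $i$.

**Lemma 5.1.** *For every $B>0$ there is $A$, independent of $\ell$ and $L$, such that $\mathbb P(z\in Z_i)\le e^{-B2^i\ell}$ for all $z\in\Gamma$ and $i\ge0$.*

*Proof.* Call $\{z\}$ a *cluster* of order 0 with root $z$. A cluster of order $i+1$ with root $z$ is the union of two clusters of order $i$ with roots $z$ and $z'\in\Gamma$, where $R_i<|z-z'|\le6R_i$. If $z\in Z_i$, then some cluster of order $i$ with root $z$ is contained in $Z_0$.

Let $n_i$ be the largest number of clusters of order $i$ with a given root. Then $n_0=1$ and $n_{i+1}\le(18R_i)^\ell n_i^2$, so $n_i\le e^{C2^i\ell}$.

A cluster of order $i$ lies within $6(R_0+\dots+R_{i-1})<R_i/4$ of its root. So the two halves of a cluster of order $i+1$ are more than $R_i/2$ apart. Hence a cluster $S$ of order $i$ has $2^i$ points, and for $y\in S$
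$$\sum_{y'\in S}e^{-|y-y'|}\le1+\sum_{j\ge0}2^je^{-R_j/2}\le C .$$

The sum $\sum_{y\in S}b(y)$ is the supremum of the Gaussian variables $\operatorname{Re}\sum_{y\in S}\zeta_yG(y+w_y)$ over $|\zeta_y|=1$, $|w_y|\le2$. By (5.2) their variances are at most $C2^i$. By (5.1) the supremum has mean at most $C2^i\sqrt\ell$. So for $A>C$
$$\mathbb P(S\subset Z_0)\le\exp\big(-c(A-C)^22^i\ell\big).$$
We sum over the clusters and take $A$ large. ∎

We fix an absolute constant $B$, and the corresponding $A$, so that for all $\ell\ge1$
$$\sum_{i\ge0}(9R_i)^\ell e^{-B2^i\ell}\le\frac1{100},\qquad2(9\sqrt\ell)^\ell\sqrt\tau\le\frac1{400},\quad\text{where }\tau=10e^{-B2^\ell\ell}.\tag{5.3}$$

By some fixed rule choose a maximal subset $W_i$ of $Z_i\setminus Z_{i+1}$ with mutual distances greater than $R_i$. By the definition of $Z_{i+1}$ these distances are in fact greater than $6R_i$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,4]$ and to 1 on $[9,\infty)$. Put
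$$\chi_i(x)=\prod_{z\in W_i}\vartheta\big(|x-z|^2/R_i^2\big),\qquad\chi=\prod_i\chi_i .$$

**Proposition 5.2.** *We have $\mathbb E\|G-\chi G\|_{L_1(X)}\le1/10$. For every $k\ge0$ there is $C_k$, depending only on $k$, such that almost surely*
$$|\partial_\xi^k(\chi G)(x)|\le C_k\sqrt\ell\,|\xi|^k\qquad(x\in X,\ \xi\in\mathbb R^\ell).$$

*Proof.* If $\chi(x)\ne1$, then for some $i$ the point $x$ is within $3R_i$ of $Z_i$. By Lemma 5.1 and (5.3) this has probability at most $1/100$. The first claim follows from the Cauchy–Schwarz inequality.

Let $|\xi|=1$. The balls of radius $3R_i$ about the points of $W_i$ are disjoint, so $|\partial_\xi^k\chi_i|\le C_kR_i^{-k}$. Since $0\le\chi_i\le1$ and $\sum R_i^{-1}<\infty$, Leibniz's rule gives $|\partial_\xi^k\chi|\le C_k$.

Every point of $Z_0$ belongs to some $Z_i\setminus Z_{i+1}$, and so is within $R_i$ of $W_i$. Therefore $\chi$ vanishes with all its derivatives within distance 1 of $Z_0$.

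Any other $x\in X$ is within distance 1 of $\Gamma\setminus Z_0$. Then $|G|\le A\sqrt\ell$ on the complex unit ball about $x$, and Cauchy's estimate gives $|\partial_\xi^kG(x)|\le k!A\sqrt\ell$. One more use of Leibniz's rule ends the proof. ∎

Now define, for $x\in[0,1]^N$,
$$f(x)=\lambda\,(\chi G)(Lx_1,\dots,Lx_\ell),\qquad\lambda=c_0L^{-s}\ell^{-(s+1)/2}.\tag{5.4}$$
Vectors in $[-1,1]^\ell$ have length at most $\sqrt\ell$. So Proposition 5.2 and polarization give
$$\|D^kf(x)\|\le Cc_0(L\sqrt\ell)^{k-s}\qquad(0\le k\le m+1).$$
The cases $k=m$ and $k=m+1$ together bound the Hölder constant of $D^mf$ by $Cc_0$. Thus $f\in F_N^s$ for small $c_0=c_0(s)\le1$.

Next we show that $G$ is hard to recover. Put $\Theta=(L/3)^\ell$.

**Lemma 5.3.** *Let $\tilde G$ be produced by a deterministic algorithm from at most $\Theta/2$ adaptively chosen values of $G$ on $X$. Then*
$$\mathbb P\big(\|G-\tilde G\|_{L_1(X)}\le1/4\big)\le e^{-\Theta/100}.$$

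*Proof.* The covariance operator of $G$ on $L_2(X)$ has trace 1. By Schur's test its norm is at most $(\sqrt{2\pi}/L)^\ell\le1/\Theta$.

Given the observed values, $G-\tilde G=a+G'$, where $a$ is fixed and $G'$ is a centred Gaussian field. The covariance of $G'$ is that of $G$ minus a positive operator of rank at most $\Theta/2$. This follows by conditioning on one value at a time (see [16]). So the variance of $G'(x)$ is at most 1, and its average over $X$ is at least $1/2$. Hence
$$\mathbb E\|a+G'\|_1\ge\mathbb E\|G'\|_1\ge\tfrac12\sqrt{2/\pi}>0.398 .$$
As a function of standard normal variables, $\|a+G'\|_1$ has Lipschitz constant at most $\Theta^{-1/2}$. Gaussian concentration gives the result. ∎

The cutoff $\chi$ depends on $G$, so a value of $f$ may reveal more than a value of $G$. The exponential bound in Lemma 5.3 lets us pay for this.

**Theorem 5.4.** *Let $s>1$ and $1\le p<\infty$. For all $n,N\ge1$,*
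$$e_n\ge c\,n^{-s/N}\min\{N,\log2n\}^{-(s+1)/2}.$$
*Consequently, for $n\ge\log^2(2N)$ this is the exact order of $e_n$, and it is attained with non-adaptive points.*

*Proof.* It is enough to treat $p=1$. By Fubini's theorem it suffices to bound from below the mean error of a deterministic algorithm on the random function (5.4). Take
$$\ell=\min\{N,\lceil\log2n\rceil\},\qquad L=C_1n^{1/\ell},$$
with a large absolute constant $C_1$. We average the output over the last $N-\ell$ variables, which does not increase the error. After rescaling we have an algorithm which uses $n$ values of $\chi G$ and produces a function $\hat G$ on $X$.

By Lemma 5.1 and Markov's inequality, the event $\mathcal E=\{\#Z_\ell\le\tau\#\Gamma\}$ has probability at least $0.9$. We have $\#\Gamma\le(3L\sqrt\ell)^\ell=(9\sqrt\ell)^\ell\Theta$. So by (5.3) the natural logarithm of the number of possible sets $Z_\ell$ on $\mathcal E$ is at most
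$$\#\Gamma\cdot\tau\ln(e/\tau)\le2\sqrt\tau\,\#\Gamma\le\Theta/400 .$$
The set $Z_\ell$ determines $\chi_i$ for all $i\ge\ell$.

For $i<\ell$ and given $x$, the value $\chi_i(x)$ belongs to a list of at most $1+(9R_i)^\ell$ numbers depending only on $x$. Indeed, at most one point of $W_i$ is within $3R_i$ of $x$. So the positions in these lists, for all $i<\ell$ and all $n$ queries, can be specified in at most $e^{Cn\ell^3}$ ways. Since $\Theta=(C_1/3)^\ell n$, we can choose $C_1$ so that
$$Cn\ell^3\le\Theta/400,\qquad n\le\Theta/2,\qquad\Theta\ge1000 .$$

If we fix in advance a guess for $Z_\ell$ and for all these positions, our algorithm becomes one which uses only $n$ values of $G$. On $\mathcal E$ one of at most $e^{\Theta/200}$ guesses is correct and reproduces $\hat G$. By Lemma 5.3,
$$\mathbb P\big(\|G-\hat G\|_1\le1/4\big)\le0.1+e^{\Theta/200}e^{-\Theta/100}\le0.11 .$$
So Proposition 5.2 gives $\mathbb E\|\chi G-\hat G\|_1\ge0.22-0.1$, and
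$$e_n\ge\lambda/10=c\,n^{-s/\ell}\ell^{-(s+1)/2}.$$
If $\ell<N$ then $n^{-s/\ell}\ge2^{-s}$, so the estimate follows in both cases.

For $n\ge\log^2(2N)$ we have $\log(2+n/\log2N)\ge\frac12\log2n$, and Theorem 4.3 gives the matching upper estimate. ∎

**Corollary 5.5.** *Let $s>1$ and $1\le p<\infty$. There is $\epsilon_0>0$, independent of $N$, such that for $0<\epsilon\le\epsilon_0$ and $N\ge\epsilon^{-2/(s+1)}$,*
$$\max\big\{2^{c\epsilon^{-2/(s+1)}},\ \log N\big\}\le H(\epsilon)\le2^{C\epsilon^{-2/(s+1)}}\log2N .$$

*Proof.* The upper estimate is Theorem 4.1. The coordinate functions belong to $F_N^s$ and are $1/3$ apart in $L_1$. So $H(\epsilon)\ge\log N$ for $\epsilon<1/6$.

Now take $L=6$ and $10\le\ell\le N$, so that $\Theta=2^\ell$. Apply Lemma 5.3 with no observed values to each member of a set of at most $e^{\Theta/200}$ functions. As in the last proof, the function (5.4) is at mean $L_1$ distance at least $\lambda/10$ from any set of this size. Hence $H(\epsilon)\ge2^\ell/200$ whenever $\epsilon<\lambda/10$. It remains to take the largest $\ell$ with this property. ∎

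## 6 Notes and remarks

Our estimates determine the error up to a constant factor. For $n\le2^N$ the error is logarithmic in $n$. So in this range they determine the number of points needed for a given error only up to a constant in the exponent, and it is in this sense that adaptivity does not help. For $n<\log^2(2N)$ the bounds of Theorems 4.3 and 5.4 need not match, and we leave this range open. By Corollary 5.5 at least $\log N$ bits are always needed, but one exact value can carry many bits.

The restriction $p<\infty$ is essential. The functions $N^{-1}\sum_j\pm x_j$ belong to $F_N^s$, and exponentially many of them are $1/4$ apart in the uniform norm. So Theorem 4.1 fails for $p=\infty$, where a structural assumption such as that of [4, 17] is needed.

We do not claim that the number of variables in Corollary 4.2 is optimal. The functions which give our lower estimate at accuracy $\epsilon$ depend on only about $\epsilon^{-2/(s+1)}$ variables, and they remain hard when these variables are known. The optimal number of variables is therefore a separate question.

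The algorithm of Theorem 4.3 searches through a net and is not numerically feasible. We do not know whether the same error can be obtained in time polynomial in $n$ and $N$, or by polynomials with $n$ terms. We also leave open the order of the error of deterministic algorithms.
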